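# VERTEX SPARSIFICATION BY ROUNDING DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moitra proved that every undirected, capacitated graph with $k$ terminals has a cut-sparsifier of quality $O(\log k/\log\log k)$ that is a convex combination of graphs obtained by merging each node into a terminal. We give a short proof of this theorem whose only outside ingredient is the Min-Max Theorem. It rests on one rule: round all distances up to randomly shifted powers of a number close to $\ln k$, and send each node to its nearest terminal, breaking ties by a random order. One inequality and linearity of expectation then give quality at most $1+3H_k/\ln(1+H_k)$, where $H_k$ is the $k$th harmonic number. For completeness we include known arguments for two companion results. One is an $O(r^2)$ bound for graphs with no $K_{r,r}$ minor, which uses the decomposition theorem for such graphs. The other is a polynomial time construction for rational capacities, whose output need not be a convex combination of the above kind.

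**Key words.** vertex sparsifier, minimum cut, 0-extension, randomized rounding, metric space

## 1. Introduction.

**1.1. Background.** Many cut and flow problems on a large network involve only a small set $K$ of terminals. Moitra [15] showed that the network can then be replaced by a graph on $K$ alone, at a loss that depends only on $k=|K|$. This gave $\mathrm{polylog}(k)$ guarantees for problems in partitioning, layout and routing. Leighton and Moitra [13] extended the theorem from cuts to multicommodity flows. Polynomial time constructions of matching quality were found by Charikar, Leighton, Li and Moitra [4], by Englert et al. [6], and by Makarychev and Makarychev [14].

**1.2. Vertex Sparsification.** Let $G=(V,E)$ be an undirected graph with non-negative capacities. For $U\subseteq K$, let $h_K(U)$ be the least capacity of a cut in $G$ that separates $U$ from $K-U$. The main theorem of [15] (Theorems 3.3 and 3.7 there) provides a graph $G'$ on $K$ whose cut function $h'$ satisfies

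$$h_K(U)\le h'(U)\le O\!\left(\frac{\log k}{\log\log k}\right)h_K(U)\qquad\text{for all }U\subseteq K.$$

Moreover, $G'$ is a convex combination of graphs obtained from $G$ by merging each node into a terminal. Such a merging is called a *0-extension*. We prove this statement, including the form of $G'$, as Theorem 3.2. The whole proof is in §3.

**1.3. Earlier Proofs and Ours.** The proof in [15] uses a zero-sum game to reduce the theorem to rounding a semi-metric to a 0-extension. The rounding is the hard step, and it is quoted from Fakcharoenphol, Harrelson, Rao and Talwar [7]. The later treatments [4], [6], [13], [14] also rely on that result or on its analogue for Lipschitz extension.

The procedure of [7] refines the $O(\log k)$ rounding of Calinescu, Karloff and Rabani [2], and it is the closest antecedent of ours. In outline, it gives each node a scale by randomly rounding its distance from $K$ to a power of two. It multiplies the scales by a second random number, spread over about $\log\log k$ doublings. The terminals then capture nodes within the resulting radii, in random order. The analysis has to account both for edges whose ends get different scales and for edges cut within a scale.

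There are other routes to related bounds. Gupta and Talwar [10] give a different rounding with guarantee $O(\log k)$. Lee and Naor [12] prove the $O(\log k/\log\log k)$ bound for Lipschitz extension. Their proof, streamlined by Basso [1], builds a decomposition at every scale and averages over a window of scales. Recently Naor [16] obtained cut-sparsifiers of the better quality $O(\sqrt{\log k})$ by solving Ball's extension problem and invoking [14] and [3]. His theorem does not assert that the sparsifier is a convex combination of 0-extensions.

Our proof keeps the game from [15], the random order of terminals from [2], and the idea from [7] of spreading a random radius over a wide range. Rounding to randomly shifted powers is also a standard device (see, e.g., [9]). The simplification comes from two changes.

- A single shift, with a large base, does the work of both random numbers in [7]. The rounded distances are proportional to the true ones in expectation, so the analysis reduces to one inequality, (3.1), that holds for every outcome. We never estimate the probability that an edge is cut, and we never sum over scales.
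- In the game, the cut player chooses a subset of $V$ rather than of $K$, and the payoff is a difference rather than a ratio. A mixed strategy then defines the semi-metric to be rounded directly. This removes the normalization, the auxiliary shortest path metric and Claims 2–4 of [15].

## 2. Preliminaries.

**2.1. Cut-Sparsifiers and 0-Extensions.** Throughout, $G=(V,E)$ is a finite undirected graph with capacities $c(u,v)\ge 0$, and $K\subseteq V$ is a set of $k\ge2$ terminals. A set *separates* two nodes if it contains exactly one of them. For $A\subseteq V$, let $h(A)$ be the total capacity of the edges whose ends $A$ separates. For $U\subseteq K$, let

$$h_K(U)=\min\{h(A): A\subseteq V,\ A\cap K=U\}.$$

DEFINITION 2.1. *A capacitated graph $G'$ on $K$, with cut function $h'$, is a* cut-sparsifier of quality at most $\alpha$ *if $h_K(U)\le h'(U)\le\alpha\, h_K(U)$ for all $U\subseteq K$.*

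A *0-extension* is a map $f:V\to K$ that fixes every terminal. The graph $G_f$ on $K$ is obtained by moving each edge $(u,v)$ to $(f(u),f(v))$, keeping its capacity and discarding loops. Write $h_f$ for its cut function. Since $f^{-1}(U)\cap K=U$, we have

$$h_f(U)=h(f^{-1}(U))\ge h_K(U).\tag{2.1}$$

A distribution $\gamma$ on 0-extensions defines the convex combination $\sum_f\gamma(f)G_f$, whose cut function is $\sum_f\gamma(f)h_f$.

A *semi-metric* is a metric in which distinct points may be at distance zero. We write $d(v,K)=\min_{t\in K}d(v,t)$ and $H_k=1+\frac12+\dots+\frac1k$.

**2.2. The Min-Max Theorem.** We use von Neumann's theorem in the following form.

THEOREM 2.2. *Let $X$ and $Y$ be finite non-empty sets, and let $N:X\times Y\to\mathbb R$. Suppose that for every distribution $\mu$ on $Y$ some $x\in X$ has $\mathbb E_{y\sim\mu}N(x,y)\le0$. Then some distribution $\gamma$ on $X$ has $\mathbb E_{x\sim\gamma}N(x,y)\le0$ for all $y\in Y$.*

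## 3. The Existence Theorem.

**3.1. Rounding Numbers.** Fix $L>1$ and choose $\theta$ uniformly from $[0,1)$. For $x>0$, let $\langle x\rangle$ be the smallest number of the form $L^{\theta+i}$, $i\in\mathbb Z$, that is at least $x$. Set $\langle0\rangle=0$. The map $x\mapsto\langle x\rangle$ is non-decreasing, and $x\le\langle x\rangle$.

CLAIM 1. *Let $x,y\ge0$.*

*(a) If $\langle x\rangle<\langle y\rangle$, then $\langle x\rangle\le\dfrac{\langle y\rangle-\langle x\rangle}{L-1}$.*

*(b) $\mathbb E\,|\langle x\rangle-\langle y\rangle|=\dfrac{L-1}{\ln L}\,|x-y|$.*

*Proof.* Part (a) restates $L\langle x\rangle\le\langle y\rangle$. For $x>0$ we have $\langle x\rangle=L^\sigma x$, where $\sigma$ is the fractional part of $\theta-\log_Lx$ and so is uniform on $[0,1)$. Hence $\mathbb E\langle x\rangle=\frac{L-1}{\ln L}x$, which also holds for $x=0$. Part (b) follows by monotonicity. □

**3.2. Rounding a Semi-Metric.** Let $d$ be a semi-metric on $V$. Independently of $\theta$, choose a uniformly random order $\pi$ of the terminals.

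> **The rule.** Let $f(v)$ be the terminal $t$ that minimizes $\langle d(v,t)\rangle$, with ties going to the terminal that is earliest in $\pi$.

The rule sends each terminal $t$ to a terminal at distance zero from $t$. Resetting $f(t)=t$ therefore makes $f$ a 0-extension without changing any distance $d(f(u),f(v))$. So it suffices to analyze the rule as stated.

LEMMA 3.1. *For all $u,v\in V$,*

$$\mathbb E\,d(f(u),f(v))\le\left(1+\frac{L-1+2H_k}{\ln L}\right)d(u,v).$$

*Proof.* For each node $w$, put $R_w=\langle d(w,K)\rangle=\min_t\langle d(w,t)\rangle$, so that $d(w,f(w))\le R_w$. For each terminal $t$, let $a_t\le b_t$ be the two numbers $d(u,t)$ and $d(v,t)$ in sorted order. Name the terminals $1,\dots,k$ so that $a_1\le\dots\le a_k$; this involves no randomness. Let $I_t$ be $1$ if $t$ precedes all of $1,\dots,t-1$ in $\pi$, and $0$ otherwise. We show that, for every $\theta$ and $\pi$,

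$$d(f(u),f(v))\le d(u,v)+|R_u-R_v|+\frac{2}{L-1}\sum_{t=1}^k I_t\,\big(\langle b_t\rangle-\langle a_t\rangle\big).\tag{3.1}$$

Every term on the right is non-negative. Let $s$ be the terminal that minimizes $\langle a_s\rangle$, with ties again going to the earliest in $\pi$. Then $\langle a_s\rangle=\min(R_u,R_v)$. Each $t<s$ has $\langle a_t\rangle\le\langle a_s\rangle$, so it tied with $s$ and lost. Hence $I_s=1$.

Suppose that $\langle a_s\rangle=\langle b_s\rangle$. Then $s$ is at rounded distance $\langle a_s\rangle$ from both $u$ and $v$, while any other $t$ is at rounded distance at least $\langle a_t\rangle$ from both. So both nodes choose $s$, and the left side of (3.1) is zero. Otherwise $\langle a_s\rangle<\langle b_s\rangle$. The triangle inequality gives

$$d(f(u),f(v))\le R_u+d(u,v)+R_v=d(u,v)+|R_u-R_v|+2\langle a_s\rangle,$$

and Claim 1(a) bounds $2\langle a_s\rangle$ by the term $t=s$ in (3.1). This proves (3.1).

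Now take expectations. The variable $I_t$ has mean $1/t$ and is independent of $\theta$. Both $|d(u,K)-d(v,K)|$ and $b_t-a_t$ are at most $d(u,v)$. By Claim 1(b), the right side of (3.1) has expectation at most

$$\left(1+\frac{L-1}{\ln L}+\frac{2}{\ln L}\sum_{t=1}^k\frac1t\right)d(u,v).\qquad\square$$

Taking $L=1+H_k$, the factor in Lemma 3.1 becomes

$$\alpha_k=1+\frac{3H_k}{\ln(1+H_k)}=O\!\left(\frac{\log k}{\log\log k}\right).$$

**3.3. The Game.** It remains to pass from one semi-metric to all cuts at once.

THEOREM 3.2. *Every undirected, capacitated graph with $k\ge 2$ terminals has a cut-sparsifier of quality at most $\alpha_k$ that is a convex combination of graphs $G_f$, where $f$ ranges over 0-extensions.*

*Proof.* One player chooses a 0-extension $f$, the other chooses a set $A\subseteq V$, and the first pays the second

$$N(f,A)=h_f(A\cap K)-\alpha_k\,h(A).$$

Given a distribution $\mu$ on sets $A$, define the semi-metric $d(u,v)=\Pr_{A\sim\mu}[A\text{ separates }u\text{ and }v]$. For every 0-extension $f$,

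$$\mathbb E_{A\sim\mu}N(f,A)=\sum_{(u,v)\in E}c(u,v)\Big(d(f(u),f(v))-\alpha_k\,d(u,v)\Big).$$

By Lemma 3.1, this sum has non-positive mean when $f$ is drawn by the rule. So it is non-positive for some $f$.

Theorem 2.2 now gives a distribution $\gamma$ such that $G'=\sum_f\gamma(f)G_f$ satisfies $h'(A\cap K)\le\alpha_k h(A)$ for all $A\subseteq V$. Minimizing over $A$ with $A\cap K=U$ gives $h'(U)\le\alpha_k h_K(U)$. Averaging (2.1) gives $h'(U)\ge h_K(U)$. □

## 4. Excluded Minors and Constructions.

The main theorem is now proved. The paper [15] also gives an $O(r^2)$ bound for graphs with no $K_{r,r}$ minor, and a polynomial time construction of quality $O(\log^{3.5}k)$. We recover both here, the second with the improved quality of [4], [6], [14]. The arguments in this section are adapted from the sources indicated.

We may assume that $G$ is connected, by joining its components in a tree pattern with edges of capacity zero. This changes no cut value, and for $r\ge2$ it creates no $K_{r,r}$ minor.

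**4.1. Routing the Sparsifier.** A graph $G'$ on $K$ with capacities $c'$ *routes in $G$ with congestion $\rho$* if $c'(s,t)$ units of flow can be sent between all pairs $s,t$ simultaneously, with load at most $\rho\,c(e)$ on each edge $e$. In that case

$$h'(U)\le\rho\,h_K(U)\qquad\text{for all }U\subseteq K,\tag{4.1}$$

because all flow between $U$ and $K-U$ crosses every cut $A$ with $A\cap K=U$.

Call $(G,K)$ *$\rho$-roundable* if, for all non-negative edge lengths, with shortest path semi-metric $d$, some 0-extension $f$ satisfies

$$\sum_{(u,v)\in E}c(u,v)\,d(f(u),f(v))\le\rho\sum_{(u,v)\in E}c(u,v)\,d(u,v).$$

By Lemma 3.1, every $(G,K)$ is $\alpha_k$-roundable. The next lemma follows [13] and [6].

LEMMA 4.1. *If $(G,K)$ is $\rho$-roundable, then some convex combination of graphs $G_f$ routes in $G$ with congestion $\rho$. In particular, it is a cut-sparsifier of quality at most $\rho$.*

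*Proof.* The first player chooses a 0-extension $f$. For each edge $(u,v)$, this player also chooses a simple path from $f(u)$ to $f(v)$ and sends $c(u,v)$ units along it. The second player chooses an edge $e$ and receives the load on $e$ minus $\rho\,c(e)$.

Read a distribution $\ell$ on edges as a length function, with shortest path semi-metric $d$. The first player responds with the $f$ given by roundability, and with shortest paths. The expected payment is

$$\sum_{(u,v)\in E}c(u,v)\Big(d(f(u),f(v))-\rho\,\ell(u,v)\Big),$$

which is non-positive because $d(u,v)\le\ell(u,v)$. Theorem 2.2 gives a mixed strategy with expected load at most $\rho\,c(e)$ on every edge. Averaging its flows routes the corresponding convex combination. The quality bound follows from (2.1) and (4.1). □

**4.2. Excluded Minors.** We quote the decomposition theorem of Klein, Plotkin and Rao, with the bound of Fakcharoenphol and Talwar.

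THEOREM 4.2 ([11], [8]). *For each $r\ge2$ there is $\beta=O(r^2)$ with the following property. Let $d$ be a shortest path semi-metric on a connected graph with no $K_{r,r}$ minor, and let $\Delta>0$. Then there is a random partition of the nodes into parts of $d$-diameter at most $\Delta$ that splits each edge $(u,v)$ with probability at most $\beta\,d(u,v)/\Delta$.*

The passage from partitions to 0-extensions follows [2] and [12].

THEOREM 4.3. *If $G$ has no $K_{r,r}$ minor, $r\ge2$, then $(G,K)$ is $(4\beta+10)$-roundable. Hence some convex combination of graphs $G_f$ is a cut-sparsifier of quality $O(r^2)$.*

*Proof.* Let $d$ be a shortest path semi-metric. Take $L=2$ and $R_v=\langle d(v,K)\rangle$. By Claim 1(b), we can fix $\theta$ so that

$$\sum_{(u,v)\in E}c(u,v)\,|R_u-R_v|\le\frac1{\ln2}\sum_{(u,v)\in E}c(u,v)\,d(u,v).$$

For each positive value $\Delta$ among the $R_v$, draw a partition $P_\Delta$ from Theorem 4.2, and label each part with a terminal nearest to it. If $R_v>0$, let $f(v)$ be the label of the part of $P_{R_v}$ containing $v$. If $R_v=0$, let $f(v)$ be a terminal at distance zero from $v$, choosing $v$ itself when $v\in K$. In both cases $d(v,f(v))\le2R_v$, so

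$$d(f(u),f(v))\le d(u,v)+2(R_u+R_v).$$

Consider an edge $(u,v)$. If $R_u\ne R_v$, Claim 1(a) gives $R_u+R_v\le3|R_u-R_v|$. If $R_u=R_v=\Delta>0$, then $f(u)=f(v)$ unless $P_\Delta$ splits the edge. If $R_u=R_v=0$, the last term above vanishes. In all cases,

$$\mathbb E\,d(f(u),f(v))\le(1+4\beta)\,d(u,v)+6\,|R_u-R_v|.$$

Sum with weights $c(u,v)$ and use $1+6/\ln2<10$. This proves roundability, and Lemma 4.1 gives the sparsifier. □

**4.3. A Polynomial Time Construction.** We use the linear program of [4].

THEOREM 4.4. *Given a graph with rational capacities, one can compute in polynomial time a cut-sparsifier of quality at most $\alpha_k$. If the graph has no $K_{r,r}$ minor, the quality is also $O(r^2)$. The output is not guaranteed to be a convex combination of graphs $G_f$.*

*Proof.* Orient the edges arbitrarily. The variables are:

- a distribution $p_v$ on $K$ for each node $v$, with $p_t$ concentrated on $t$ for each terminal $t$;
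- a distribution $q_{uv}$ on $K\times K$ for each edge $(u,v)$, with marginals $p_u$ and $p_v$;
- a number $z\ge0$, and a flow that routes $G'$ in $G$ with congestion $z$, where $G'$ has capacities

$$c'(s,t)=\sum_{(u,v)\in E}c(u,v)\big(q_{uv}(s,t)+q_{uv}(t,s)\big),\qquad s\ne t.$$

With flows written edge by edge, minimizing $z$ is a linear program of polynomial size. If $(G,K)$ is $\rho$-roundable, the optimum is at most $\rho$: draw $f$ from the distribution in Lemma 4.1, and let $p_v$ and $q_{uv}$ be the laws of $f(v)$ and $(f(u),f(v))$.

Every feasible solution has $h'\le z\,h_K$ by (4.1). For the other direction, fix $U\subseteq K$. A pair drawn from $q_{uv}$ is separated by $U$ with probability at least $|p_u(U)-p_v(U)|$. Therefore

$$h'(U)\ge\sum_{(u,v)\in E}c(u,v)\,|p_u(U)-p_v(U)|=\int_0^1h\big(\{v:p_v(U)>\tau\}\big)\,d\tau\ge h_K(U),$$

since for $0<\tau<1$ the set in the integral meets $K$ exactly in $U$. □

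## 5. Discussion.

Inequality (3.1) shows where the factor $\log\log k$ comes from. A change in the rounded distance to $K$ costs about $L/\ln L$ per unit length. A change in the set of tied terminals costs $2H_k/\ln L$. The first cost is of lower order until $L$ approaches $\ln k$, and by then the second has fallen by a factor of about $\ln\ln k$. Choosing $L=H_k/\ln H_k$ sharpens the factor in Lemma 3.1, and hence the quality in Theorem 3.2, to $(2+o(1))\ln k/\ln\ln k$.

The proof of Lemma 3.1 does not need $V$ to be finite. Let $\varphi$ be a 1-Lipschitz map from a $k$-point subset $K$ of a metric space into a Banach space. Then $v\mapsto\mathbb E\,\varphi(f(v))$ extends $\varphi$ to the whole space with Lipschitz constant at most $(2+o(1))\ln k/\ln\ln k$. This is the theorem of Lee and Naor [12], for which [1] gives the leading constant $600$.

## 6. Open Questions.

For general semi-metrics there is little room to improve Lemma 3.1. The integrality gap of Chen and Zhu [5] rules out a factor $O(\log^{1-\varepsilon}k)$ for every fixed $\varepsilon>0$. However, the semi-metrics in the proof of Theorem 3.2 are all $\ell_1$, and our rule makes no use of this. Convex combinations of 0-extensions can require quality $\Omega(\sqrt{\log k})$ [4], while unrestricted cut-sparsifiers achieve $O(\sqrt{\log k})$ [16].

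OPEN QUESTION 1. *Does every graph have a cut-sparsifier of quality $O(\sqrt{\log k})$ that is a convex combination of graphs $G_f$?*
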